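# Counting Jumps in Regression Curves and Surfaces under Stationary Log-Concave Errors with Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zou and Qiu showed that the number of jumps in a regression curve can be estimated consistently, without knowing the noise level, when the errors are independent and a suitable bandwidth is supplied. For equally spaced designs, this paper gives an estimate that needs neither independence nor a bandwidth. The errors may be any stationary sequence with log-concave finite-dimensional distributions, with no condition on mixing, memory or spectrum. Given a bound on the roughness of the curve between jumps, the estimate exceeds the true number with probability at most $\alpha$ at every sample size. It is exact with high probability under explicit conditions on the number, spacing and size of the jumps. For Gaussian errors with a power-law spectrum and piecewise Hölder curves of known smoothness with sparse, separated jumps, it attains the minimax order of the jump size without knowing the Hurst index. A spatial version counts separated closed jump curves under stationary log-concave error fields. The key idea is an inequality showing that the maximum of a stationary log-concave field is controlled by an intermediate order statistic, whatever the dependence. The constants are conservative, and the contribution is theoretical.

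Keywords: Jump discontinuity; Log-concave distribution; Long memory; Minimax rate; Nonparametric regression; Order statistics.

## 1 Introduction

Regression curves with jumps arise in environmental, medical and financial monitoring. Such data are usually ordered in time, and their errors are often serially dependent. Persistent errors can resemble shifts in level, which makes the jumps hard to count. This paper studies how to count them when the form and strength of the dependence are unknown.

We work with the model

$$Y_i=f(i/n)+\varepsilon_i,\quad i=1,\ldots,n,\qquad f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j^*I_{\{t\ge t_j^*\}}. \tag{1}$$

Here $f_{\rm C}$ is continuous on $[0,1]$, the locations satisfy $0<t_1^*<\cdots<t_{J^*}^*<1$, and the magnitudes $\delta_j^*$ are nonzero. The target is $J^*\ge0$. A design $t_i=G(i/n)$, with $G$ a smooth increasing bijection of $[0,1]$, reduces to (1) on replacing $f$ by $f\circ G$.

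Classical jump detectors compare one-sided local averages (Müller, 1992), and determine $J^*$ by thresholding (Qiu, 1994) or penalization (Xia and Qiu, 2015). Building on Zou et al. (2020), Wang, Zou and Qiu (2021) proposed the COPS method, which finds candidates in the odd-indexed observations and validates them on the even-indexed ones. Their main theorem gives $\Pr(\widehat J^*=J^*)\to1$ for independent and identically distributed (i.i.d.) errors and a suitable bandwidth. They left open the treatment of autocorrelated errors, data-driven bandwidths and two-dimensional designs. Independence is central to their construction. A candidate lowers their criterion whenever the validation half reproduces more than half of its estimated magnitude, and positively correlated errors are shared by the two halves. The cross-validation theory of Pein and Shah (2021) also assumes independence.

For dependent errors, Dette et al. (2018) and Gavioli-Akilagun and Fryzlewicz (2023) treat piecewise constant and piecewise polynomial means by estimating a long-run variance. Köhne and Mies (2025), Cai and Zhou (2026) and Heinrichs and Mies (2026) develop asymptotic calibrations for nonstationary errors. The closest work for piecewise smooth curves is Wu and Zhou (2019), which permits nonstationarity but assumes geometrically decaying dependence and a positive long-run variance. Hore and Ramdas (2026) give a finite-sample lower confidence bound for the number of changes when the segments are independent and internally exchangeable.

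In this paper, we extend the consistency theorem of Wang et al. (2021) to errors with unrestricted serial dependence, using a different estimate. We assume that the errors, or their differences of a fixed order, are stationary and log-concave. This class includes every stationary Gaussian sequence. It also includes every linear process with square-summable coefficients and i.i.d. centered Laplace, logistic, uniform or exponential innovations. Given a roughness bound, Theorem 1 bounds the probability of overestimation in finite samples and gives conditions for exact recovery. Theorem 2 shows that the required jump size has the minimax order for Gaussian errors with a power-law spectrum. Theorem 3 replaces the roughness bound by a bandwidth, and covers i.i.d. errors with only $p>2$ moments over a range of bandwidths. Theorem 4 treats separated closed jump curves and surfaces.

Several ingredients are borrowed. Differences of block sums were used by Gavioli-Akilagun and Fryzlewicz (2023). They and Fryzlewicz (2024) bound the number of changes by counting disjoint significant intervals. Thresholds proportional to an order statistic go back at least to Rohling (1983) in radar detection, and Johnstone and Silverman (1997) calibrate wavelet thresholds scale by scale under correlated noise. The new ingredient is Proposition 1, which shows that one explicit multiple of an order statistic is a valid threshold for all stationary log-concave errors.

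Section 2 presents the method and its theory for curves, and Section 3 turns to surfaces. Section 4 discusses implementation, and Section 5 contains some closing remarks. All proofs are in the Supplementary Material at the end of the paper.

## 2 Consistent estimation under arbitrary dependence

### 2.1 Proposed method

Let $\tau_j=\lceil nt_j^*\rceil$, $\tau_0=1$ and $\tau_{J^*+1}=n+1$. The spacing of the $j$th jump is $\Delta_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$.

Fix an integer $r\ge1$. The choice $r=2$ removes linear trends, as local linear smoothing does. For a block length $m$, let $\bar Y_{m,k}$ be the mean of $Y_{(k-1)m+1},\ldots,Y_{km}$, and define

$$D_{m,k}(Y)=\sum_{l=0}^r(-1)^{r-l}\binom rl\bar Y_{m,k+l},\qquad k=1,\ldots,K,\quad K=\lfloor n/m\rfloor-r.$$

The quantities $D_{m,k}(f)$ and $D_{m,k}(\varepsilon)$ are defined in the same way. They depend on the *window* $W_{m,k}=\{(k-1)m+1,\ldots,(k+r)m\}$. A window *contains* the $j$th jump if it includes both $\tau_j-1$ and $\tau_j$. For each $m$, a jump is contained in at most $r+1$ windows.

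Suppose tentatively that there are at most $J$ jumps. Then at most $Q=(r+1)J$ windows are affected by them. We measure the background level by $R_{m,J}$, the $(Q+1)$th largest of $|D_{m,1}(Y)|,\ldots,|D_{m,K}(Y)|$. For $\alpha\in(0,1)$ and $K\ge2$, put

$$N=\left\lfloor\sqrt{\frac{K-1}{4Q}}\right\rfloor,\qquad \Lambda=\log\frac{K^6}{\alpha},\qquad \kappa_{m,J}=\frac{\Lambda}{\log(N/\Lambda)}. \tag{2}$$

We use only the *admissible* pairs $(m,J)$, namely those with $K\ge2$ and $N\ge e\Lambda$. For these pairs, $1\le\kappa_{m,J}\le\Lambda\le N$. Given tolerances $b_m\ge0$, the window $W_{m,k}$ is *flagged at $J$* if

$$|D_{m,k}(Y)|>5\kappa_{m,J}\max(R_{m,J},b_m). \tag{3}$$

Let $\nu(J)$ be the largest number of pairwise disjoint windows flagged at $J$, with all block lengths pooled. The estimate is

$$\widehat J=\max_J\,\min\{J,\nu(J)\}. \tag{4}$$

Unless stated otherwise, $m$ and $J$ range over $1,2,4,\ldots$. No bandwidth is selected, and no variance or memory parameter is estimated.

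The multiplier in (3) is bounded when the jumps are sparse. Indeed, fix $\theta\in(0,1)$ and $A>0$. It follows from (2) that, for all large $K$,

$$J=O(K^{1-\theta})\ \text{ and }\ \alpha\ge K^{-A}\quad\Longrightarrow\quad (m,J)\text{ is admissible and }\kappa_{m,J}\le 3(6+A)/\theta. \tag{5}$$

### 2.2 Theoretical justifications

A random vector is *log-concave* if it has a log-concave density on some affine subspace, point masses included. A sequence or field is log-concave if all its finite subvectors are. Stationarity is meant in the strict sense. The following result justifies the rule (3).

**Proposition 1.** *Let $N$ be a positive integer and let $1\le\kappa\le N$.*

*(i) Every stationary log-concave sequence $(X_k)$ satisfies*

$$\Pr\Big(|X_{N+1}|>2\kappa\max_{1\le k\le N}|X_k|\Big)\le2\kappa\log(10N+10)\,(\kappa/N)^\kappa.$$

*(ii) Let $X$ be a stationary log-concave field on $\mathbb Z^d$, $d\ge1$. Let $X_{(1)}\ge\cdots\ge X_{(K)}$ be its absolute values on $\{1,\ldots,w\}^d$, where $K=w^d$. If $q$ is a positive integer with $2N\lceil(qN)^{1/d}\rceil\le w-1$, then*

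$$\Pr\big(X_{(1)}>2\kappa X_{(q+1)}\big)\le K^3(\kappa/N)^\kappa.$$

Part (i) is close to what holds under independence. If the $X_k$ are independent standard exponential variables shifted by $-(\log N)/2$, the probability is at least $N^{-\kappa-1/2}/4$ for $N\ge2$. To see this, require the first $N$ absolute values to be at most $(\log N)/2$ and the last to exceed $\kappa\log N$.

**Assumption 1** (*Errors*)**.** The $r$th differences of $\varepsilon_1,\ldots,\varepsilon_n$ are consecutive terms of a stationary log-concave sequence, whose law may depend on $n$.

This allows long memory, seasonal components and unit roots. Stationarity alone would not suffice. A square wave of period $2n$ with uniformly distributed phase is stationary, yet with probability $1-1/n$ it appears in the sample as a single step.

Call an interval *jump-free* if the sum over $j$ in (1) has no summand that changes on it. Let $E_f(u)$ be the supremum, over jump-free intervals of length at most $u$, of the uniform distance from $f$ to the polynomials of degree less than $r$. Put $B_m=2^rE_f\{(r+1)m/n\}$.

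**Assumption 2** (*Roughness*)**.** We have $b_m\ge B_m$ for every $m$ that belongs to an admissible pair.

For $0<\beta\le r$ and $L>0$, write $f\in\mathcal S(\beta,L)$ if $E_f(u)\le Lu^\beta$ for all $u$. This is a piecewise Hölder condition, and derivatives may change at the jumps. It implies Assumption 2 with

$$b_m=2^rL\{(r+1)m/n\}^\beta. \tag{6}$$

Some restriction on roughness is unavoidable, since a continuous function can match $f$ at all design points.

Let $Z_m=\max_k|D_{m,k}(\varepsilon)|$, and let $z_m\in[0,\infty]$ be any numbers with

$$\Pr(Z_m\le z_m\text{ for all }m)\ge1-\gamma. \tag{7}$$

These numbers describe the noise and are not used by the method.

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold for every $n$.*

*(i) Whatever the number, locations and magnitudes of the jumps, $\Pr(\widehat J\le J^*)\ge1-\alpha$.*

*(ii) Let $J^\circ$ be the smallest of $1,2,4,\ldots$ that is at least $J^*$. Suppose that for every $j$ there is an $m$ such that $(m,J^\circ)$ is admissible and*

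$$\Delta_j\ge2(r+1)m,\qquad |\delta_j^*|>c_r\,\kappa_{m,J^\circ}(z_m+b_m), \tag{8}$$

*where $c_r$ is a constant depending only on $r$. Then $\Pr(\widehat J=J^*)\ge1-\alpha-\gamma$.*

An oracle knowing the error law could threshold $|D_{m,k}(Y)|$ at $z_m+b_m$. Under (5), condition (8) asks for only a constant multiple of that level. Each jump may use its own block length.

**Corollary 1.** *Let $f\in\mathcal S(\beta,L)$ be fixed, and let the errors come from a fixed stationary log-concave sequence.*

*(i) With the tolerances (6) and any fixed $\alpha$, we have $\liminf_n\Pr(\widehat J=J^*)\ge1-\alpha$.*

*(ii) Suppose also that ${\rm Var}(m^{-1}\sum_{i\le m}\varepsilon_i)=o(\log^{-2}m)$. Then the choices $\alpha=1/n$ and $b_m=1/\log(n/m)$ give $\Pr(\widehat J=J^*)\to1$.*

Part (i) does not even require ergodicity. The choices in part (ii) use no knowledge of $\beta$, $L$ or the error law.

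To assess optimality for shrinking jumps, we consider a family containing white noise, invertible stationary ARMA processes and fractional Gaussian noise.

**Assumption 3** (*Power-law spectrum*)**.** The sequence is centered, stationary and Gaussian, with lag-$k$ covariance $\int_{-\pi}^{\pi}e^{ik\lambda}g(\lambda)\,d\lambda$. For fixed $H\in(0,1)$ and $c_0\ge1$,

$$c_0^{-1}|\lambda|^{1-2H}\le g(\lambda)\le c_0|\lambda|^{1-2H},\qquad 0<|\lambda|\le\pi.$$

Define

$$h_n=\big(n^{H-1}\sqrt{\log n}\big)^{1/(\beta+1-H)},\qquad \rho_n=h_n^\beta.$$

For fixed $\theta\in(0,1)$, let $\mathcal F_n(c)$ consist of the curves $f\in\mathcal S(\beta,L)$ with $0\le J^*\le h_n^{\theta-1}$, $\Delta_j\ge2(r+1)nh_n$ and $|\delta_j^*|\ge c\rho_n$ for all $j$.

**Theorem 2.** *If the errors satisfy Assumption 3, there are constants $c_1,c_2>0$ with the following properties.*

*(i) With $\alpha=1/n$ and the tolerances (6), $\sup_{f\in\mathcal F_n(c_1)}\Pr(\widehat J\ne J^*)\le2/n$ for all large $n$.*

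*(ii) Every sequence of estimates $\widetilde J$, even one that uses $g$, satisfies $\liminf_n\sup_{f\in\mathcal F_n(c_2)}\Pr(\widetilde J\ne J^*)\ge1/2$.*

Thus, on these classes, protection against all stationary log-concave errors costs only a constant factor in the jump size. For $H=1/2$ and $\beta=2$, the critical size is $(\log n/n)^{2/5}$.

The next result uses the inputs of COPS, namely a bandwidth $h$ and an upper bound $\bar J$ on the number of jumps. It needs no tolerance, and the errors need not be log-concave.

**Theorem 3.** *Fix $\zeta>0$ and $\theta\in(0,1)$. Let $h\le n^{-\zeta}$ and $m=\lfloor nh\rfloor\ge2$, and let $\bar J$ be a power of two with $J^*\le\bar J\le h^{\theta-1}$. Compute (4) using only this $m$ and $J\le\bar J$, with $b_m=0$ and $\alpha=1/n$. Put $u_n=m^{H-1}\sqrt{\log n}$, and suppose that:*

*(a) the errors can be coupled with a sequence $\xi$ satisfying Assumption 3 so that $\max_{k\le n}|\sum_{i\le k}(\varepsilon_i-\xi_i)|=o_P(mu_n)$;*

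*(b) $f\in\mathcal S(\beta,L)$ and $h^\beta=o(u_n)$;*

*(c) $\Delta_j\ge2(r+1)m$ and $|\delta_j^*|\ge c_3u_n$ for all $j$, where $c_3$ is a sufficiently large constant.*

*Then $\Pr(\widehat J=J^*)\to1$.*

Consider centered i.i.d. errors with positive variance and a finite $p$th moment, $p>2$. Their partial sums can be coupled with those of Gaussian white noise with error $o(n^{1/p})$ almost surely (Komlós et al., 1976; Major, 1976). For $r=\beta=2$, conditions (a) and (b) therefore hold if $n^{2/p}=O(nh\log n)$ and $nh^5=o(\log n)$. A constant multiple of $\sqrt{\log n/(nh)}$ is then a sufficient jump size, and $J^*$ may be zero or grow polynomially. By comparison, Wang et al. (2021) call a jump strong when its ratio to that quantity diverges. Our comparisons refer to their main text, as their supplementary list of conditions was not available to us.

## 3 Counting jump curves and surfaces

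### 3.1 Definition of the jump set

Let $d\ge2$ and $n=\ell^d$. We observe $Y_i=f(i/\ell)+\varepsilon_i$ for $i\in\{1,\ldots,\ell\}^d$, where

$$f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j(t)I_{\{t\in A_j\}}.$$

The functions $f_{\rm C}$ and $\delta_j$ are continuous on $[0,1]^d$. Each $A_j\subset(0,1)^d$ is a nonempty compact set with connected boundary $\Gamma_j$, and these boundaries are disjoint. The target $J^*$ is the number of components of the jump set $\Gamma=\bigcup_j\Gamma_j$. Distances are taken in the maximum norm, and cubes are parallel to the axes.

### 3.2 Method construction

Choose a resolution $\eta\in(0,1)$, and let $m$ range over the powers of two with $(r+1)m/\ell\le\eta/10$. Block $k$ is the cube $\prod_a((k_a-1)m/\ell,\,k_am/\ell]$. Put $w=\lfloor\ell/m\rfloor-r$ and $K=w^d$. For $k\in\{1,\ldots,w\}^d$, let $D^a_{m,k}(Y)$ be the $r$th forward difference of the block means along axis $a$, starting at block $k$. Its window is $\prod_a((k_a-1)m/\ell,\,(k_a+r)m/\ell]$.

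Set $Q=\lfloor w^{d-1/2}\rfloor$, and let $N\ge0$ be the largest integer with $2N\lceil(2QN)^{1/d}\rceil\le w-1$. Define $\Lambda$, $\kappa_m$ and admissibility from $K$ and $N$ as in Section 2.1. Let $R_m^a$ be the $(Q+1)$th largest of the $|D^a_{m,k}(Y)|$. For admissible $m$, flag a window if

$$|D^a_{m,k}(Y)|>5\kappa_m\max(R_m^a,b_m)\quad\text{for some }a.$$

Join two flagged windows when their distance is at most $\eta/2$. The estimate $\widehat J$ is the number of components of the resulting graph.

### 3.3 Theoretical justifications

**Assumption 4** (*Spatial model*)**.**

(a) The errors come from a stationary log-concave field on $\mathbb Z^d$.

(b) For each $I\subset\{1,\ldots,J^*\}$, the function $f_I=f_{\rm C}+\sum_{j\in I}\delta_j$ satisfies $|D^a_{m,k}(f_I)|\le b_m$ for all $a$, $k$ and admissible $m$.

(c) The sets $\Gamma_j$ are at distance more than $\eta$ from each other and from the boundary of $[0,1]^d$.

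(d) For each admissible $m$, at most $Q$ windows meet $\Gamma$.

In this section, $\delta_j^*$ denotes the minimum of $|\delta_j|$ within distance $\eta$ of $\Gamma_j$. We take $z_m$ as in (7), with $Z_m=\max_{a,k}|D^a_{m,k}(\varepsilon)|$.

**Theorem 4.** *Under Assumption 4, with probability at least $1-\alpha$ every flagged window meets $\Gamma$. Further, fix an integer $s\ge r+1$. Suppose that for each $j$ and each $x\in\Gamma_j$ there is an admissible $m$ with $sm/\ell\le\eta/10$ such that:*

*(i) the points within distance $sm/\ell$ of $x$ include two cubes of side $(r+1)m/\ell$, one inside $A_j$ and one disjoint from it;*

*(ii) $\delta_j^*>c_{r,d,s}\,\kappa_m(z_m+b_m)$, where $c_{r,d,s}$ is a constant depending only on $r$, $d$ and $s$.*

*Then $\Pr(\widehat J=J^*)\ge1-\alpha-\gamma$.*

**Corollary 2.** *Let $f$ be fixed. Suppose that each $A_j$ is the closure of a $C^1$ domain, that $f_{\rm C}$ and the $\delta_j$ are Hölder continuous, and that $\delta_j$ has no zero on $\Gamma_j$. Let the errors come from a fixed stationary log-concave field whose mean over $\{1,\ldots,m\}^d$ has variance $o(\log^{-2}m)$. Then $\alpha=1/n$, $\eta=1/\log n$ and $b_m=1/\log(\ell/m)$ give $\Pr(\widehat J=J^*)\to1$.*

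## 4 Implementation

### 4.1 Computation

For curves there are at most $2n$ windows. For fixed $r$, their statistics are obtained from cumulative sums in $O(n)$ operations. After sorting, each $\nu(J)$ is found in $O(n)$ operations by choosing flagged windows greedily in the order of their right endpoints. The total cost is $O(n\log n)$.

### 4.2 Choice of the inputs

When a smoothness bound is available, (6) gives the finite-sample guarantee of Theorem 1. Otherwise, Corollary 1(ii) and Theorem 3 provide choices with asymptotic guarantees under their respective conditions. The constants in (2) and (3) were chosen to keep the proofs short. Admissibility in Section 2 forces $K>3\times10^5$, so the method as calibrated returns zero on short series. We report no numerical study.

## 5 Concluding Remarks

For stationary log-concave errors, the noise can be calibrated from an order statistic of the jump diagnostics, with no restriction on the dependence. With a roughness bound, this gives a finite-sample lower confidence bound for the number of jumps in a curve. The same statistic recovers that number under condition (8).

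Several questions remain. Smaller constants are needed for use at moderate sample sizes. Our error class does not contain the locally stationary processes of Wu and Zhou (2019), and combining the two settings would be useful. Finally, we claim no optimality for $d\ge2$, where windows aligned with a smooth jump curve should detect smaller jumps.

## Supplementary Material

We use the following standard facts (Prékopa, 1973; Borell, 1975). Log-concavity is preserved by linear maps, independent products, weak limits, and conditioning on a convex set of positive probability. The distribution and survival functions of a log-concave real variable are log-concave. Below, $c$ and $C$ denote positive constants that may change from line to line.

### S.1 Proof of Proposition 1

The first lemma is the one-dimensional case of an inequality of Lovász and Simonovits (1993); see also Guédon (1999). We include the short proof.

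**Lemma 1.** *If $X$ is a log-concave real variable, $a>0$ and $\kappa\ge1$, then $\Pr\{|X|>(2\kappa-1)a\}\le\Pr(|X|>a)^\kappa$.*

*Proof.* The claim is clear for a point mass, so let $X$ have a density. Write $S(x)=\Pr(X>x)$, $p=S(a)$ and $p'=\Pr(X<-a)$. If $p>0$, concavity of $\log S$ gives

$$S\{(2\kappa-1)a\}\le S(a)\left\{\frac{S(a)}{S(-a)}\right\}^{\kappa-1}=p\left(\frac p{1-p'}\right)^{\kappa-1}\le p(p+p')^{\kappa-1}.$$

The last step uses $(p+p')(1-p')-p=p'(1-p-p')\ge0$. If $p=0$, the left side is zero. Adding the corresponding bound for $-X$ proves the lemma. ∎

Let $X$ be log-concave and nondegenerate, and let $\mu>0$ be the median of $|X|$. Lemma 1 with $a=\mu$ gives

$$\Pr(|X|>u\mu)\le2^{-(u+1)/2},\qquad u\ge1. \tag{9}$$

For $0<u<1$, take $a=u\mu$ and $2\kappa-1=1/u$. This gives $\Pr(|X|\le u\mu)\le1-2^{-2u/(1+u)}\le2u\log2$. Integrating the two bounds yields

$$\mathbb E|X|\le(1+1/\log2)\mu,\qquad \mathbb E\log(\mu/|X|)\le2\log2. \tag{10}$$

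*Proof of part (i).* If $X_1$ is degenerate, the event has probability zero. Otherwise, put $M_k=\max_{1\le i\le k}|X_i|$, which is almost surely positive. For $a>0$, define

$$F_k=\Pr(M_k\le a),\qquad G(a)=\Pr\{M_N\le a,\ |X_{N+1}|>(2\kappa-1)a\}.$$

Suppose that $G(a)>0$, and let $1\le k\le N$. In the event defining $G(a)$, keep only the constraints on the last $k+1$ variables, and shift them by stationarity. Given $\{M_k\le a\}$, the variable $X_{k+1}$ is log-concave. Hence Lemma 1 gives

$$G(a)\le\Pr\{M_k\le a,\ |X_{k+1}|>(2\kappa-1)a\}\le F_k(1-F_{k+1}/F_k)^\kappa.$$

Since $1-y\le\kappa(1-y^{1/\kappa})$ on $[0,1]$, it follows that

$$G(a)^{1/\kappa}\le\kappa\big(F_k^{1/\kappa}-F_{k+1}^{1/\kappa}\big).$$

Sum this over $k=1,\ldots,N$. The right side telescopes, and $F_1^{1/\kappa}-F_{N+1}^{1/\kappa}\le(F_1-F_{N+1})^{1/\kappa}$. Thus

$$G(a)\le(\kappa/N)^\kappa\Pr(|X_1|\le a<M_{N+1}). \tag{11}$$

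This also holds when $G(a)=0$.

Now integrate (11) against $da/a$ over $(0,\infty)$. By Tonelli's theorem,

$$\mathbb E\log_+\frac{|X_{N+1}|}{(2\kappa-1)M_N}\le(\kappa/N)^\kappa\,\mathbb E\log\frac{M_{N+1}}{|X_1|}.$$

The left side is at least $\Pr(|X_{N+1}|>2\kappa M_N)/(2\kappa)$, because $\log\{2\kappa/(2\kappa-1)\}\ge1/(2\kappa)$. On the right, use Jensen's inequality, $\mathbb EM_{N+1}\le(N+1)\mathbb E|X_1|$ and (10). They give

$$\mathbb E\log\frac{M_{N+1}}{|X_1|}\le\log\{4(1+1/\log2)(N+1)\}\le\log(10N+10).\qquad∎$$

*Proof of part (ii).* Let $P=\lceil(qN)^{1/d}\rceil$, so that $NP\le(w-1)/2$. From any site $t$, each coordinate can move at least $(w-1)/2$ in one direction without leaving the cube. Fix such directions. Let $\mathcal P_t$ be the $P^d$ integer vectors with these signs whose coordinates have absolute values in $\{1,\ldots,P\}$. For $p\in\mathcal P_t$, the sites $t+p,\ldots,t+Np$ all lie in the cube.

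Let $\mathcal T$ be a set of $q$ sites carrying the $q$ largest absolute values, and let $t\in\mathcal T$ carry the largest. For each $t'\in\mathcal T\setminus\{t\}$ and $1\le j\le N$, at most one $p$ solves $t+jp=t'$. Since $(q-1)N<P^d$, some $p\in\mathcal P_t$ gives a progression that avoids $\mathcal T$. Hence $X_{(1)}>2\kappa X_{(q+1)}$ implies

$$|X_t|>2\kappa\max_{1\le j\le N}|X_{t+jp}|\quad\text{for some site }t\text{ and some }p\in\mathcal P_t.$$

For each fixed pair $(t,p)$, the sequence $(X_{t-kp})_{k\in\mathbb Z}$ is stationary and log-concave, so part (i) applies. There are $KP^d\le K^2/(2N)$ pairs. The probability in question is therefore at most $K^2\log(10N+10)(\kappa/N)^{\kappa+1}$. Finally, $\kappa\le N$ and $\log(10N+10)\le2N+1\le K$. ∎

### S.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $D_k$ and $X_k$, $1\le k\le K$, be real numbers, with $K>2Q$. Suppose that $|D_k-X_k|\le B$ outside a set $\mathcal A$ of at most $Q$ indices. Let $R$ be the $(Q+1)$th largest $|D_k|$, and let $X_{(i)}$ be the $i$th largest $|X_k|$. Then*

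$$X_{(2Q+1)}-B\le R\le X_{(1)}+B. \tag{12}$$

*If also $X_{(1)}\le2\kappa X_{(2Q+1)}$ with $\kappa\ge1$, and $\max(R,b)\ge B$, then $|D_k|\le5\kappa\max(R,b)$ for all $k\notin\mathcal A$.*

*Proof.* If $|X_k|>R+B$, then $k\in\mathcal A$ or $|D_k|>R$. There are at most $2Q$ such indices, which gives the first inequality. The second holds because $|D_k|\le X_{(1)}+B$ outside $\mathcal A$. Under the additional conditions, each $k\notin\mathcal A$ satisfies

$$|D_k|\le2\kappa(R+B)+B\le(4\kappa+1)\max(R,b)\le5\kappa\max(R,b).\qquad∎$$

**Lemma 3.** *If $W_{m,k}$ contains no jump, then $|D_{m,k}(f)|\le B_m$. If $\Delta_j\ge2(r+1)m$, then some window inside the open interval $(\tau_j-\Delta_j/2,\tau_j+\Delta_j/2)$ satisfies*

$$|D_{m,k}(f)|\ge|\delta_j^*|/C_r-2B_m,$$

*where $C_r\ge1$ depends only on $r$.*

*Proof.* The functional $D_{m,k}$ annihilates polynomials of degree less than $r$, and the absolute values of its weights sum to $2^r$. This proves the first claim.

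For the second, let block $k_0$ include $\tau_j$. The blocks $k_0-r,\ldots,k_0+r$ lie in the stated interval. Their design points on either side of $t_j^*$ are covered by a jump-free interval with endpoint $t_j^*$ and length at most $(r+1)m/n$. Choose polynomials $p_-$ and $p_+$ of degree less than $r$ that approximate $f$ within $2^{-r}B_m$ on these two intervals.

Put $p=p_+-p_-$ and $v(t)=p(t)I_{\{t\ge t_j^*\}}$. Then $|p(t_j^*)|\ge|\delta_j^*|-B_m$, and

$$|D_{m,k}(f)-D_{m,k}(v)|\le B_m,\qquad k_0-r\le k\le k_0.$$

It remains to show that $|p(t_j^*)|\le C_rV$, where $V$ is the largest of these $r+1$ values $|D_{m,k}(v)|$.

The first $r$ block means of $v$ vanish. The other $r+1$ are determined recursively by the differences, so they are at most $CV$ in absolute value. Rescale time so that blocks have unit length and block $k_0$ ends at zero. The last $r$ block means are then the values at $0,\ldots,r-1$ of the polynomial $\mathbb E\,p(\cdot+U)$, with $U$ uniform on $\{1/m,\ldots,1\}$. By interpolation, the coefficients of this polynomial are at most $CV$ in absolute value.

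In the monomial basis, the map $p\mapsto\mathbb E\,p(\cdot+U)$ is triangular, with unit diagonal and entries at most $2^r$. Its inverse is therefore bounded uniformly in $m$. The rescaled jump location lies in $[-1,0]$, so the required bound follows. ∎

*Proof of Theorem 1.* Fix $m$ and write $X_k=D_{m,k}(\varepsilon)$. Since $(z^m-1)^r=(z-1)^r(1+\cdots+z^{m-1})^r$, the $X_k$ are obtained by applying a fixed finite filter to the $r$th differences of $\varepsilon$ and keeping every $m$th value. They are thus consecutive terms of a stationary log-concave sequence.

Let $\mathcal E$ be the event that $X_{(1)}\le2\kappa_{m,J}X_{(2Q+1)}$ for every admissible pair. For such a pair, $(\kappa/N)^\kappa\le(\Lambda/N)^\kappa=\alpha K^{-6}$. Apply Proposition 1(ii) with $d=1$ and $q=2Q$. Each $m$ has at most $K$ admissible values of $J$, and different block lengths have different values of $K\ge2$. Therefore

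$$\Pr(\mathcal E^c)\le\sum_{K\ge2}K\cdot K^3\cdot\alpha K^{-6}<\alpha. \tag{13}$$

Work on $\mathcal E$. If $J\ge J^*$, at most $Q$ windows of each length contain a jump. Lemmas 2 and 3, with $B=B_m\le b_m$, show that every window flagged at $J$ contains a jump. Disjoint windows contain different jumps, so $\nu(J)\le J^*$. If $J<J^*$, then $\min\{J,\nu(J)\}<J^*$. This proves (i).

Now suppose also that the event in (7) occurs. Fix $j$, and take $m$ as in (8). By (12), the threshold (3) at $J^\circ$ is at most $5\kappa_{m,J^\circ}(z_m+b_m)$. The window supplied by Lemma 3 satisfies

$$|D_{m,k}(Y)|\ge|\delta_j^*|/C_r-2b_m-z_m.$$

It is therefore flagged if $c_r=7C_r$. The open intervals in Lemma 3 are disjoint for different $j$. Hence $\nu(J^\circ)\ge J^*$, and $\widehat J\ge J^*$. This proves (ii). ∎

*Proof of Corollary 1.* (i) For fixed $\alpha$ and $J^\circ$, the pair $(m,J^\circ)$ is admissible with $\kappa_{m,J^\circ}\le13$ once $K$ is large. Choose a large constant $K_0$ and a power of two $m$ with $K_0\le n/m<2K_0$. If $K_0$ is large enough, then for all large $n$ the pair is admissible, the spacing condition in (8) holds, and $13c_rb_m<|\delta_j^*|/2$ for all $j$.

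The number of blocks is bounded. By the mean ergodic theorem, all their error means converge in $L^2$ to the same random variable. Hence $Z_m\to0$ in probability. Apply Theorem 1 with $z_m$ a small constant, and with $z_{m'}=\infty$ for $m'\ne m$.

(ii) With $\alpha=1/n$, admissibility implies $n/m\ge\log^2n$. Assumption 2 therefore holds for large $n$. Take $m\asymp\sqrt n$. Then $b_m\to0$, the spacing condition holds, and (5) applies.

The variables $D_{m,k}(\varepsilon)$ are centered, with standard deviation $\sigma_m=o(1/\log n)$. The median of their absolute value is at most $\sqrt2\sigma_m$. By (9) and a union bound, we may take $z_m=4\sqrt2\sigma_m\log_2n=o(1)$ and $\gamma=1/n$. Thus (8) holds eventually. ∎

### S.3 Proof of Theorem 2

*Upper bound.* Under Assumption 3, the variance of a block mean is at most

$$c_0\int_{-\pi}^{\pi}\min\{1,\pi^2/(m\lambda)^2\}\,|\lambda|^{1-2H}\,d\lambda\le Cm^{2H-2}.$$

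A Gaussian tail bound and a union bound then give, for each $m$,

$$\Pr\big(Z_m>Cm^{H-1}\sqrt{\log n}\big)\le1/n. \tag{14}$$

Let $m$ be the largest power of two not exceeding $nh_n$. The level in (14) and the tolerance (6) are both $O(\rho_n)$. Moreover, $K\asymp1/h_n$ grows polynomially in $n$, and $J^\circ=O(K^{1-\theta})$. Hence (5) applies, and (8) holds throughout $\mathcal F_n(c_1)$ if $c_1$ is large. Theorem 1 gives (i).

*Lower bound.* We use the standard second-moment method for mixtures (Ingster and Suslina, 2003). Let $\phi$ be an odd, nondecreasing $C^\infty$ function equal to $1/2$ on $[1,\infty)$, and put $\psi(x)=I_{\{x\ge0\}}-1/2-\phi(x)$. The function $\psi$ is supported on $[-1,1]$, is odd away from zero, is bounded by $1/2$, and has total variation 2.

Let $m=\lceil nh_n\rceil$ and $\delta=c_2\rho_n$. Choose points $x_1,\ldots,x_T\in(\mathbb Z+1/2)\cap[n/4,3n/4]$ with spacing $2m$ and $T\asymp1/h_n$. Define

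$$f_l(t)=\delta\,\psi\{(nt-x_l)/m\}.$$

Each $f_l$ has a single jump, of size $\delta$. By Taylor's theorem,

$$E_{f_l}(u)\le C\delta\min\{1,(u/h_n)^r\}\le Cc_2u^\beta.$$

For small $c_2$ and large $n$, the zero function and all the $f_l$ therefore belong to $\mathcal F_n(c_2)$.

Let $v_l=(f_l(i/n))_{i\le n}$, let $\Sigma$ be the error covariance matrix, and put $\Omega_{ll'}=v_l^\top\Sigma^{-1}v_{l'}$. We first bound the operator norm of $\Omega$. Write $\widehat v(\lambda)=\sum_kv(k)e^{ik\lambda}$. Parseval's identity and the Cauchy–Schwarz inequality give $(v^\top y)^2\le(2\pi)^{-2}(\int|\widehat v|^2/g)\,y^\top\Sigma y$. Taking $y=\Sigma^{-1}v$ shows that

$$v^\top\Sigma^{-1}v\le(2\pi)^{-2}\int_{-\pi}^{\pi}|\widehat v|^2/g. \tag{15}$$

The entries of $v_1$ sum to zero and are supported on $2m$ consecutive indices, so $|\widehat v_1(\lambda)|\le\delta m^2|\lambda|$. Summation by parts gives $|\widehat v_1(\lambda)|\le\pi\delta/|\lambda|$. Consequently,

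$$|\widehat v_1(\lambda)|^2/g(\lambda)\le C\delta^2m^{3-2H}(1+m|\lambda|)^{2H-3}.$$

For $v=\sum_la_lv_l$, we have $|\widehat v(\lambda)|=|\widehat v_1(\lambda)|\,|\sum_la_le^{2iml\lambda}|$. The square of the last factor integrates to $(\pi/m)\sum_la_l^2$ over any interval of length $\pi/m$. Partition $[-\pi,\pi]$ into such intervals. Since $\sum_{j\ge0}(1+j)^{2H-3}<\infty$, inequality (15) yields

$$\|\Omega\|\le C\delta^2m^{2-2H}\le Cc_2^2\log n.$$

Let $P_0=N(0,\Sigma)$ and $\bar P=T^{-1}\sum_lN(v_l,\Sigma)$. The entrywise $k$th power of $\Omega$ is a principal submatrix of its $k$th Kronecker power, so its norm is at most $\|\Omega\|^k$. Expanding the exponential gives

$$\chi^2(\bar P,P_0)=\frac1{T^2}\sum_{l,l'}\big(e^{\Omega_{ll'}}-1\big)\le\frac{e^{\|\Omega\|}-1}{T}.$$

This tends to zero for small $c_2$, because $T$ grows polynomially in $n$. Hence $P_0(\widetilde J\ne0)+\bar P(\widetilde J\ne1)\ge1-o(1)$, which proves (ii). ∎

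### S.4 Proof of Theorem 3

Put $X_k=D_{m,k}(\xi)$, $\bar Q=(r+1)\bar J$ and $B=B_m+\max_k|D_{m,k}(\varepsilon-\xi)|$. Conditions (a) and (b) give $B=o_P(u_n)$. Since $K\asymp1/h$, we have $\log K\asymp\log n$ and $\bar Q=O(K^{1-\theta})$. By (5), all pairs with $J\le\bar J$ are eventually admissible, with bounded multipliers. By (13) and (14), with probability tending to one, the event $\mathcal E$ holds for $X$ and $X_{(1)}\le Cu_n$.

We next show that, for some $c>0$,

$$\Pr\big(X_{(2\bar Q+1)}\ge cu_n\big)\to1. \tag{16}$$

The transfer function of $D_{m,k}$ has modulus $|2\sin(m\lambda/2)|^r\,|\sin(m\lambda/2)|/|m\sin(\lambda/2)|$. On $[\pi/(2m),3\pi/(2m)]$, this modulus is bounded below by a positive constant, and $g\ge cm^{2H-1}$. Integrating over this interval, which has length $\pi/m$, gives

$${\rm Var}\Big(\sum_la_lX_{2l}\Big)\ge\sigma^2\sum_la_l^2,\qquad \sigma=cm^{H-1}.$$

Thus $(X_{2l})$ has the law of $(\sigma G_l+V_l)$, where the $G_l$ are independent standard normal variables, independent of the vector $V$.

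Take $x=\{(\theta/2)\log K\}^{1/2}$. Given $V$, the events $\{|\sigma G_l+V_l|>\sigma x\}$ are independent. For large $K$, each has probability at least $\Pr(G_1>x)\ge K^{-\theta/2}$. Their number therefore dominates a binomial variable with mean $\lfloor K/2\rfloor K^{-\theta/2}$. This mean is of larger order than $\bar Q$, so Chebyshev's inequality proves (16).

By (12) and (16), with probability tending to one, $B\le R_{m,J}\le Cu_n$ for all $J^*\le J\le\bar J$. Lemma 2 then applies with $b=0$, and gives $\widehat J\le J^*$ as in the proof of Theorem 1. On the same events, the threshold at $J^\circ\le\bar J$ is at most $Cu_n$. The disjoint windows from Lemma 3 satisfy $|D_{m,k}(Y)|\ge(c_3/C_r-C)u_n$, where $C$ does not depend on $c_3$. They are all flagged if $c_3$ is large, and hence $\widehat J\ge J^*$. ∎

### S.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* For each $m$ and $a$, the field $D^a_{m,k}(\varepsilon)$ is stationary and log-concave. The calculation (13) applies, with the $d\le K$ axes in place of the values of $J$. On a window that does not meet $\Gamma$, the function $f$ equals some $f_I$. Assumption 4(b), Assumption 4(d) and Lemma 2 now give the first claim.

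Work on this event and on the event in (7). By (12), $R_m^a\le z_m+b_m$. Fix $x\in\Gamma_j$ and the corresponding $m$. Let block $k^0$ include $x$, and put $\mathcal G=\{k:|k-k^0|_\infty\le s\}$. The blocks in $\mathcal G$ cover all points within $sm/\ell$ of $x$. Their windows lie within distance $(s+r+1)m/\ell\le\eta/5$ of $x$. By Assumption 4(c), this neighborhood lies in the unit cube, and on it $f=f_I+\delta_jI_{\{t\in A_j\}}$ for a single set $I$.

Let $v$ be the array of block means of $\delta_jI_{\{t\in A_j\}}$ on $\mathcal G$. By condition (i), $v$ vanishes on an $r\times\cdots\times r$ subarray. Also $\max|v|\ge\delta_j^*$, since $\delta_j$ has constant sign on a block inside $A_j$.

An array that vanishes on such a subarray, and whose $r$th differences along all axes vanish, is identically zero. This follows by extending the zeros along one axis at a time. There are finitely many positions for the subarray, so equivalence of norms gives a constant $C'=C'(r,d,s)$ such that some $r$th difference of $v$ has absolute value at least $\delta_j^*/C'$. The corresponding statistic satisfies

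$$|D^a_{m,k}(Y)|\ge\delta_j^*/C'-b_m-z_m>5\kappa_m(z_m+b_m),$$

provided that $c_{r,d,s}=6C'$. Thus every $x\in\Gamma$ has a flagged window $W(x)$ lying entirely within distance $\eta/5$ of $x$.

Each flagged window has diameter at most $\eta/10$, so it meets exactly one $\Gamma_j$. Windows meeting different components of $\Gamma$ are more than $\eta/2$ apart and are not joined. If $x,x'\in\Gamma_j$ are within $\eta/10$ of each other, then $W(x)$ and $W(x')$ coincide or are joined. Since $\Gamma_j$ is connected, any two of its points are linked by a finite chain of such pairs. Finally, a flagged window containing $x\in\Gamma_j$ coincides with or is joined to $W(x)$. The graph therefore has exactly one component for each $j$. ∎

*Proof of Corollary 2.* All block lengths in use satisfy $\ell/m\ge\log n$. Hölder continuity therefore gives Assumption 4(b) for large $n$, and Assumption 4(c) holds because $\eta\to0$. A fixed compact $C^1$ hypersurface meets $O(w^{d-1})$ windows, which gives Assumption 4(d).

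Take $m\asymp\sqrt\ell$. The $C^1$ property gives condition (i) of Theorem 4 with a fixed $s$, and each $\delta_j^*$ is eventually bounded away from zero. Since $N\asymp w^{1/(2d+2)}$, this $m$ is eventually admissible and $\kappa_m=O(1)$. We have $b_m\to0$. As in Corollary 1(ii), inequality (9) allows $z_m\to0$ with $\gamma=d/n$. Theorem 4 completes the proof. ∎
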